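\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EP}{E_{\mathbb{P}}}
\newcommand{\EQ}{E_{\mathbb{Q}}}
\newcommand{\KK}{\mathcal{K}_1}
\newcommand{\TT}{\mathcal{T}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{assump}[prop]{Assumption}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title{$N$-player portfolio games with privately known random risk tolerances: sharp existence criteria and divergent equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complete-market portfolio game of Hu and Zariphopoulou when each player observes only the market and her own type. A type consists of an initial wealth, an interaction weight and a random risk tolerance, which is bounded away from zero and has a moment of order above two. Types are drawn independently from a finite set, and the mean weight is below one, so the mean-field game has a unique equilibrium. We give a necessary and sufficient condition for the $N$-player game to have Bayesian equilibria for large $N$; when it fails, there is none for any $N\ge2$. For homophilous players (negative weights) we identify an explicit number $\Gamma$, built from the weights and the players' personalized pricing measures. Equilibria exist for all initial wealths if and only if $(1-1/N)\Gamma<1$. If $\Gamma>1$, every large game has one equilibrium close to the mean-field equilibrium and another with terminal wealths of order $N$, in which the utility of every type tends to $-\infty$ exponentially. With enough types, this occurs under arbitrarily weak homophily.
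\end{abstract}

\section{Introduction}

We analyze an $N$-player investment game in a common It\^o-diffusion market in which the players do not know each other's preferences. The market and the criteria are those of Hu and Zariphopoulou \cite[Section 3]{HZ}, who extended the model of \cite{LZ} to risk tolerances that depend on the terminal state of the market, and to homophilous as well as competitive interaction. To follow their $N$-player equilibrium, a player needs to know how risk tolerant each of her peers will be in each state. To follow their mean-field equilibrium, she needs only her own type and the type distribution. We ask what happens when finitely many players have only the latter information. Throughout, the market is complete, there are finitely many types, not all weights equal one, and portfolios are not observed by peers.

The results fall into two groups. The first concerns weights of any sign. Each random risk tolerance defines a personalized measure $\widetilde\QQ^k$, introduced in \cite{HZ}. We show that Bayesian equilibria exist for large $N$ if and only if $d\widetilde\QQ^k/d\PP$ is bounded away from zero for every type of weight one. In that case, some sequence of equilibria converges to the solution of the mean-field game (MFG). Otherwise no game with $N\ge2$ has an equilibrium, however rare the offending type is (Proposition~\ref{prop:large}). If all weights are nonnegative, large games have at most one equilibrium (Proposition~\ref{prop:comp}).

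The second group, which is the main one, concerns homophilous players, with weights $-h_k<0$. When types are public, this game always has exactly one equilibrium. When they are private, its behavior depends on the total mass $\Gamma$ of the least measure dominating all the measures $\frac{h_k}{1+h_k}\widetilde\QQ^k$. The game is solvable for all initial wealths exactly when $(1-1/N)\Gamma<1$. If $\Gamma>1$, then for any fixed initial wealths large games have a second equilibrium, which diverges at rate $N$ (Proposition~\ref{prop:hom}). The inequality $\Gamma>1$ is possible only if the personalized measures differ, and so it never holds for constant risk tolerances. We also find the threshold on the weights below which large games have a unique equilibrium whatever the risk tolerances are.

We know of no earlier study of this game with private types. For public types and a common market, B\"auerle and G\"oll \cite{BG} reduce the game to single-player problems by letting each player replicate her benchmark. We start from the same idea, but with private types the benchmark is not replicable. Existence, uniqueness and convergence results in more general markets can be found in \cite{ET,FZ,TZ,LZZ,BHT}; the finite games considered there have commonly known preferences. The nonexistence example of Frei and dos Reis \cite{FR} relies on trading constraints, which are absent here. In \cite{DSZ,SZ} the unknown quantity is the stock's drift, and \cite{SW} considers Bayesian equilibria in a different model of competing money managers.

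In the general theory of large games, private types usually matter little. With finitely many actions and independent types, Bayesian equilibria of large semi-anonymous games are approximately ex post Nash \cite{Ka}. Under continuity and growth conditions, mean-field policies are approximate equilibria \cite{DT}, and limits of open-loop equilibria solve the MFG in a weak sense \cite{La}. These theorems do not cover our model, and the last two conclusions can fail in it (Remark~\ref{rem:infinite} and Proposition~\ref{prop:hom}).

Section~\ref{sec:general} sets up the game and treats general and competitive weights. Section~\ref{sec:hom} treats homophily and gives an explicit example. Section~\ref{sec:end} lists what remains open.

\section{Complete It\^o-diffusion common market and private types}\label{sec:general}

We first recall the single-player problem and the MFG. We then reduce the Bayesian game to a nonlinear equation in each state of the market, coupled across states through finitely many constants.

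\subsection{The market, the types and the common-noise MFG}

Let $W$ be a Brownian motion on $(\Omega,\mathcal F_T,\PP)$ with augmented natural filtration $(\mathcal F_t)_{t\in[0,T]}$. The bond pays no interest and the stock satisfies $dS_t=S_t(\mu_t\,dt+\sigma_t\,dW_t)$. The processes $\mu$ and $\sigma>0$ are progressively measurable, and $\mu,\sigma,1/\sigma$ are bounded. With $\lambda=\mu/\sigma$, the risk neutral measure is given by
\[
\frac{d\QQ}{d\PP}=Z:=\exp\Big(-\int_0^T\lambda_t\,dW_t-\frac12\int_0^T\lambda_t^2\,dt\Big).
\]
Both $Z$ and $1/Z$ have moments of all orders. A progressively measurable policy $\pi$ is admissible if $\EP\int_0^T\sigma_t^2\pi_t^2\,dt<\infty$, and its gains are $\int\pi_t(\mu_t\,dt+\sigma_t\,dW_t)$. The terminal wealths attainable from a given capital are exactly the elements of $L^2(\PP)$ whose $\QQ$-expectation equals this capital, and each is attained by a unique policy \cite{EPQ}. We therefore identify policies with terminal wealths.

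There are $K\ge2$ types. Type $k$ has probability $p_k>0$, initial wealth $x_k\in\RR$, interaction weight $c_k\in(-\infty,1]$ and $\mathcal F_T$-measurable risk tolerance $\delta^k$. For $v\in\RR^K$ we write $\bar v=\sum_kp_kv_k$, $|v|=\max_k|v_k|$ and $|v|_1=\sum_k|v_k|$. Inequalities between vectors are componentwise. The following is assumed throughout.

\begin{assump}\label{ass}
We have $\bar c<1$. There are $\underline\delta>0$ and $r>2$ such that $\delta^k\ge\underline\delta$ and $\delta^k\in L^r(\PP)$ for all $k$.
\end{assump}

In \cite{HZ} the exponent is $r=2$; we ask for slightly more so that the optimal wealths are square integrable. Put
\[
d_k=\EQ[\delta^k],\qquad D_k=\frac{\delta^k}{d_k},\qquad H_k=\EQ[D_k\log(D_kZ)],\qquad G_k=\delta^k\big(H_k-\log(D_kZ)\big).
\]
The \emph{personalized measure} of type $k$ is $d\widetilde\QQ^k=D_k\,d\QQ$. Its entropy relative to $\PP$ is $H_k$, and $\EQ[G_k]=0$. By H\"older's inequality,
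\[
\Xi:=1+\max_k\big(\delta^k+D_k+|G_k|\big)\in L^s(\PP)\cap L^s(\QQ)\qquad\text{for all }s<r .
\]
The next lemma is the static form of \cite[Proposition 3.2]{HZ}.

\begin{lem}[single player]\label{lem:single}
Among $Y\in L^2(\PP)$ with $\EQ[Y]=y$, the only maximizer of $\EP[-e^{-Y/\delta^k}]$ is $G_k+yD_k$. The maximum is $V_k(y):=-\exp(-y/d_k-H_k)$.
\end{lem}

\begin{proof}
Jensen's inequality gives $\EP[e^{-Y/\delta^k}]=E_{\widetilde\QQ^k}[e^{-Y/\delta^k-\log(D_kZ)}]\ge e^{-y/d_k-H_k}$. Equality holds if and only if $Y/\delta^k+\log(D_kZ)$ is constant, that is, $Y=G_k+yD_k$.
\end{proof}

In the MFG, type $k$ chooses $X_k$ with $\EQ[X_k]=x_k$ to maximize the expected utility of $X_k-c_k\bar X$, taking $\bar X$ as given. Let $(A_\infty v)_k=v_k-c_k\bar v$. This operator is invertible since $\bar c<1$. By Lemma~\ref{lem:single}, the MFG has exactly one equilibrium $X^\infty$, which is that of \cite[Proposition 3.4]{HZ}. It is determined by
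\begin{equation}\label{mfg}
(A_\infty X^\infty)_k=G_k+(A_\infty x)_kD_k,
\end{equation}
and its values are $V_k(x_k-c_k\bar x)$. The same argument solves the $N$-player game with public types, uniquely, unless all $N$ realized weights equal one.

\subsection{The $N$-player game}

Let $N\ge2$. The types $\kappa_1,\dots,\kappa_N$ have law $p$ and are independent of each other and of $W$. Player $i$ observes $W$ and $\kappa_i$ only. Her strategy is thus a vector $X^i=(X^i_1,\dots,X^i_K)\in L^2(\PP)^K$ with $\EQ[X^i]=x$, and her payoff when she has type $k$ is
\[
J^i_k=E\Big[-\exp\Big(-\frac1{\delta^k}\Big(X^i_k-\frac{c_k}N\sum_{j=1}^NX^j_{\kappa_j}\Big)\Big)\,\Big|\,\kappa_i=k\Big].
\]

\begin{defi}
A profile $(X^1,\dots,X^N)$ is a (Bayesian Nash) equilibrium if, for all $i$ and $k$, no admissible replacement of $X^i_k$ increases $J^i_k$. It is symmetric if $X^i$ does not depend on $i$.
\end{defi}

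Below, $C$ and $\varepsilon$ are positive constants that may change from line to line. They depend on the market and the type distribution, but not on $N$, the state $\omega$ or the equilibrium considered. Set
\[
\nu=1-\frac1N,\qquad \alpha_k=1-\frac{c_k}N,\qquad \hat c_k=\frac{\nu c_k}{\alpha_k},\qquad (A_Nv)_k=\alpha_kv_k-\nu c_k\bar v,\qquad y=A_Nx .
\]
Then $\alpha_k\ge\frac12$, $\alpha_k-\nu c_k=1-c_k$, $|\hat c_k|\le|c_k|$ and $\sum_kp_k\hat c_k\le\sum_kp_kc_k^+<1$. Hence $A_N$ is invertible, with $\|A_N^{-1}\|\le C$ and $\|A_N-A_\infty\|\le C/N$.

Type $k$ evaluates a peer of unknown type through the random functions
\[
R_k(v)=\frac{N\delta^k}{c_k}\log\sum_lp_l\exp\Big(\frac{c_kv_l}{N\delta^k}\Big),\qquad g_k(v)=\nu c_k\big(R_k(v)-\bar v\big),\qquad v\in\RR^K,
\]
where $R_k(v)=\bar v$ if $c_k=0$. Each $g_k$ is convex and nonnegative, and $R_k(0)=g_k(0)=0$. The gradient of $R_k$ is the probability vector proportional to $(p_le^{c_kv_l/(N\delta^k)})_l$, which differs from $p$ by at most $C\min(1,|v|/N)$. Consequently,
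\begin{gather}
\min_l(v_l-v_l')\le R_k(v)-R_k(v')\le\max_l(v_l-v_l'),\label{R1}\\
|g(v)-g(v')|\le C\min\Big(1,\frac{|v|+|v'|}N\Big)|v-v'|,\label{R2}
\end{gather}
and the inequalities in \eqref{R1} are strict unless $v-v'$ is a constant vector. With $\ell=-\log\min_lp_l\ge\log 2$, we also have
\begin{equation}\label{R3}
\max_l(c_kv_l)-N\ell\delta^k\le c_kR_k(v)\le\max_l(c_kv_l).
\end{equation}
Finally, for $z\in\RR^K$ let $a_k(z)=G_k+(y_k-z_k)D_k$, so that $|a(z)|\le C(1+|z|)\Xi$.

\begin{lem}\label{lem:char}
For a profile $(X^1,\dots,X^N)$, define $z^i=\frac1{N-1}\sum_{j\ne i}\EQ[g(X^j)]\in\RR_+^K$.
\begin{enumerate}
\item The profile is an equilibrium if and only if, for all $i$ and $k$,
\begin{equation}\label{eqm}
Y^i_k:=\alpha_kX^i_k-\frac{c_k}N\sum_{j\ne i}R_k(X^j)=a_k(z^i).
\end{equation}
In this case $J^i_k=V_k(y_k-z^i_k)$.
\item Symmetric equilibria correspond to the solutions $(X,z)\in L^2(\PP)^K\times\RR^K_+$ of
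\begin{equation}\label{sym}
A_NX=a(z)+g(X),\qquad z=\EQ[g(X)].
\end{equation}
They satisfy $\EQ|X-X^\infty|\le C(|z|+1/N)$.
\item If $N>4|c|_1$, every equilibrium is symmetric.
\end{enumerate}
\end{lem}

\begin{proof}
1. Integrating out the other players' types gives $J^i_k=\EP[-e^{-Y^i_k/\delta^k}]$. Since $|R_k(v)|\le|v|$, as $X^i_k$ varies $Y^i_k$ ranges over all elements of $L^2(\PP)$ with $\QQ$-expectation $y_k-z^i_k$. Now apply Lemma~\ref{lem:single}.

2. For a symmetric profile, \eqref{eqm} reads \eqref{sym}. Conversely, \eqref{sym} implies $A_N\EQ[X]=y$, which is the budget constraint $\EQ[X]=x$. Since $g\ge0$, we have $\EQ|g(X)|\le|z|_1$. Comparing $X=A_N^{-1}(a(z)+g(X))$ with \eqref{mfg} gives the estimate.

3. Let $U=X^i-X^j$. Subtracting the equations \eqref{eqm} of the two players gives $U_k+e_k=\zeta_kD_k$, where $\zeta_k$ is a constant and $|e_k|\le2|c_k||U|/N$ by \eqref{R1}. As $\EQ[U_k]=0$, we get $\zeta_k=\EQ[e_k]$ and hence $\EQ|U_k|\le4|c_k|\EQ|U|/N$. Summing over $k$ shows that $U=0$.
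\end{proof}

The number $z_k$ is the capital that type $k$ loses by not knowing her peers' types. We call $z$ the \emph{cost vector} of a symmetric equilibrium.

\subsection{Large populations}

Let $\KK=\{k:c_k=1\}$, $q=\sum_{k\in\KK}p_k<1$ and $\gamma=\max_{k\notin\KK}c_k^+<1$. Consider the following condition, which is void if $\KK=\emptyset$:
\begin{equation}\label{B}
\operatorname{ess\,inf}\,\frac{d\widetilde\QQ^k}{d\PP}=\operatorname{ess\,inf}\,(D_kZ)>0\qquad\text{for every }k\in\KK.
\end{equation}

\begin{prop}\label{prop:large}
\begin{enumerate}
\item If \eqref{B} fails, there is no equilibrium for any $N\ge2$.
\item If \eqref{B} holds, then for all large $N$ there is a symmetric equilibrium $X^N$ such that $X^N\to X^\infty$ in $L^1(\QQ)$ and its values converge to those of the MFG. If $r>3$, both errors are $O(1/N)$.
\end{enumerate}
\end{prop}

The proof rests on solving, for fixed $\omega$ and $z$, the \emph{state equation}
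\begin{equation}\label{state}
A_Nv=a(z)+g(v),\qquad\text{equivalently}\qquad \alpha_kv_k=a_k(z)+\nu c_kR_k(v)\quad\text{for all }k .
\end{equation}
Under \eqref{B}, there is a constant $b\ge0$ such that, outside a null set which we discard,
\begin{equation}\label{b}
a_k(z)\le b\,\delta^k\qquad\text{for all }k\in\KK,\ N\ge2,\ z\in[-1,\infty)^K.
\end{equation}

\begin{lem}\label{lem:state}
Assume \eqref{B}. Let $N$ be large, or let $N\ge2$ be arbitrary if $\KK=\emptyset$. There are constants $C_0,\varepsilon_0>0$, independent of $N$ and $\omega$, with the following properties for all $z\in[-1,\infty)^K$ and $a=a(z)$. Equation \eqref{state} has a solution. Every solution satisfies $|v|\le C_0(|a|+N\Xi)$. If $|a|<\varepsilon_0N$, some solution satisfies $|v|\le C_0|a|$.
\end{lem}

\begin{proof}
By Schaefer's fixed point theorem, the first two claims follow once the bound is proved for every $t\in[0,1]$ and every $v$ with $\alpha_kv_k=t(a_k+\nu c_kR_k(v))$. Write $M=\max_kv_k$, $m=\min_kv_k$ and $\eta=2(|a|+N\ell\Xi)$. By \eqref{R3},
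\[
|v_k-t\hat c_kM|\le\eta\quad\text{if }c_k\ge0,\qquad\qquad|v_k-t\hat c_km|\le\eta\quad\text{if }c_k<0 .
\]

Suppose that $m<0$. Then $v_k\ge-\eta$ whenever $c_k<0$. Pick $l\notin\KK$. Either $c_l<0$ and $M\ge-\eta$, or $c_l\ge0$ and $M\ge t\hat c_lM-\eta$. In both cases $M\ge-\eta/(1-\gamma)$, so $v_k\ge-C\eta$ also when $c_k\ge0$. Hence $m\ge-C\eta$ always.

Suppose next that $M>0$. The bound on $m$ gives $M':=\max_{k\notin\KK}v_k\le\gamma M+C\eta$. If $M>M'$, then $M=v_k$ for some $k\in\KK$. For this $k$ we have $\alpha_k=\nu$, so by \eqref{b},
\[
M\le\frac{a_k}\nu+R_k(v)\le2b\delta^k+M+N\delta^k\log\big(q+(1-q)e^{-(M-M')/(N\delta^k)}\big).
\]
Once $e^{-2b/N}\ge(1+q)/2$, this forces $M-M'\le N\delta^k\log2\le\eta$. Thus $M\le\gamma M+C\eta$ in every case, and $|v|\le C\eta$.

For the last claim, let $C_1=\sup_N\|A_N^{-1}\|$. By \eqref{R2}, $|g(v)|\le C|v|^2/N$. So $v\mapsto A_N^{-1}(a+g(v))$ maps the ball $|v|\le2C_1|a|$ into itself when $|a|/N$ is small, and Brouwer's theorem applies.
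\end{proof}

Since Lemma~\ref{lem:state} does not give uniqueness, we work with correspondences. In its setting, let $\mathcal S(z,\omega)$ be the set of solutions of \eqref{state}, subject to the extra requirement $|v|\le C_0|a(z)|$ whenever $|a(z)|<\varepsilon_0N$. Define
\[
\TT_N(z)=\big\{\EQ[g(X)]:\ X\text{ is a measurable selection of }\mathcal S(z,\cdot)\big\}\subset\RR^K_+,\qquad z\in\RR_+^K,
\]
and $\rho(s)=\EQ[\Xi^2\min(1,s\Xi)]$. Then $\rho(s)\downarrow0$ as $s\downarrow0$, and $\rho(s)\le Cs$ if $r>3$.

\begin{lem}\label{lem:T}
In the setting of Lemma~\ref{lem:state}, $\TT_N$ has nonempty convex values and a closed graph. Each of its fixed points is the cost vector of a symmetric equilibrium. Moreover,
\begin{equation}\label{small}
|w|_1\le C(1+|z|_1)\,\rho\Big(\frac{1+|z|_1}N\Big)\qquad\text{for all }z\in\RR_+^K,\ w\in\TT_N(z).
\end{equation}
\end{lem}

\begin{proof}
We use Aumann's theorems \cite{Au} (see also \cite[Part I, D.II.4]{Hi}), as in Schmeidler's treatment of nonatomic games \cite{Sc}. They state the following. On a complete atomless probability space, let nonempty sets $\Psi(z,\omega)\subset\RR^n$ have a measurable graph in $\omega$ and a closed graph in $z$, and let them be bounded by an integrable variable, locally uniformly in $z$. Then the set of expectations of measurable selections of $\Psi(z,\cdot)$ is nonempty, convex and compact, and has a closed graph in $z$.

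Take $\Psi=\{(v,g(v)):v\in\mathcal S(z,\omega)\}$. Its graph is measurable in $\omega$, and it is closed in $z$ because the extra requirement is imposed on an open set of $z$. Selections satisfy $|X|\le C(N+|z|)\Xi$, so they belong to $L^2(\PP)^K$. Projecting on the second component and using Lemma~\ref{lem:char} gives the first two assertions.

Let $v\in\mathcal S(z,\omega)$ and $a=a(z)$. If $|a|<\varepsilon_0N$, then $|g(v)|\le C|a|^2/N$. Otherwise $|g(v)|\le C(|a|+N\Xi)\le C|a|\Xi$. In both cases $|g(v)|\le C|a|\,\Xi\min(1,|a|/N)$, and \eqref{small} follows from $|a|\le C(1+|z|_1)\Xi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
1. Take an equilibrium and $k\in\KK$. Then $\alpha_k=\nu$ and $R_k(v)\ge v_k+N\delta^k\log p_k$. We insert this in \eqref{eqm} and average over $i$. The wealths cancel, and we obtain
\[
G_k+\Big(y_k-\frac1N\sum_iz^i_k\Big)D_k\le(N-1)\,\delta^k\log\frac1{p_k}.
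\]
After division by $\delta^k$, this says that $-\log(D_kZ)$ is bounded above. So \eqref{B} holds.

2. By \eqref{small}, $\TT_N$ maps $\{z\ge0:|z|_1\le1\}$ into itself for large $N$. Kakutani's theorem gives a fixed point, and it satisfies $|z|_1\le C\rho(2/N)$. The convergence statements now follow from Lemma~\ref{lem:char}.
\end{proof}

\begin{rem}
In a Black--Scholes market with $\mu\neq0$, a single type with weight one and bounded risk tolerance rules out equilibria for all $N$. With public types, only a draw of probability $q^N$ would cause a difficulty. An unbounded risk tolerance can restore existence: $\delta^k=1+1/Z$ satisfies \eqref{B}.
\end{rem}

\begin{rem}\label{rem:infinite}
Even when $X^N\to X^\infty$, the mean-field policy need not be an approximate equilibrium. Take constant coefficients with $\mu\ne\sigma^2$, and two types with $p_2<\frac12$, $\delta^1=1$, $\delta^2=1+S_T$ and $c_1=c_2\notin\{0,1\}$. As $S_T\to\infty$, \eqref{mfg} gives
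\[
U:=X^\infty_2-X^\infty_1\sim(\mu/\sigma^2-1)S_T\log S_T,\qquad Y:=X_1^\infty-c_1\bar X^\infty=O(\log S_T).
\]
Let everybody use $X^\infty$. The relative wealth of a player of type $1$ is $Y+c_1p_2U$ if all her peers have type $1$, and $Y+c_1(p_2-\nu)U$ if they all have type $2$. The two coefficients of $U$ have opposite signs, and $S_T$ has no positive exponential moments. Her payoff is therefore $-\infty$ for every $N$, while her best response has a finite payoff.
\end{rem}

\subsection{The competitive case}

\begin{prop}\label{prop:comp}
Suppose that $c_k\in[0,1]$ for all $k$.
\begin{enumerate}
\item If $\KK=\emptyset$, an equilibrium exists for every $N\ge2$.
\item If \eqref{B} holds, then for large $N$ the equilibrium is unique, and $\EQ|X-X^\infty|+|z|\le C/N$.
\end{enumerate}
\end{prop}

We isolate the last step of the proof, since it will be used again.

\begin{lem}\label{lem:unique}
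Assume \eqref{B}. Suppose that, for large $N$, any two solutions $(X,z)$, $(X',z')$ of \eqref{sym} satisfy $|X|,|X'|\le C\Xi$ and $|X-X'|\le C\Xi|z-z'|$. Then for large $N$ the equilibrium is unique, and $\EQ|X-X^\infty|+|z|\le C/N$.
\end{lem}

\begin{proof}
For large $N$, equilibria exist and are symmetric. By \eqref{R2}, $|z-z'|\le CN^{-1}\EQ[\Xi^2]\,|z-z'|$. So for large $N$ we have $z=z'$, and then $X=X'$. Likewise $|z|\le CN^{-1}\EQ[\Xi^2]$, and Lemma~\ref{lem:char} gives the rate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
We take $N$ large, or arbitrary if $\KK=\emptyset$. We first claim that
\begin{equation}\label{comparison}
A_Nv-g(v)\le A_Nv'-g(v')\quad\Longrightarrow\quad v\le v'.
\end{equation}
Suppose that $u=\max_l(v_l-v'_l)>0$ is attained at $k$. Then $\alpha_ku\le\nu c_k(R_k(v)-R_k(v'))\le\nu c_ku$. This forces $c_k=1$ and equality in \eqref{R1}, so $v-v'$ is constant. But then the maximum is also attained outside $\KK$, which we have just excluded.

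For $z\in[-1,\infty)^K$, equation \eqref{state} therefore has exactly one solution $X(z)$. Since $g$ is convex and $a$ is affine, \eqref{comparison} shows that each $X_k(z)$ is convex in $z$. Since $g\ge0$, it also shows that $X(z)\ge A_N^{-1}a(z)$.

For an upper bound, choose $C_2$ with $a_k(z)\le C_2\Xi$ for all such $z$, and put
\[
s=\frac{b+1}{1-q},\qquad u=\frac{C_2+s}{1-\gamma},\qquad v'_k=(u+s\mathbf 1_{\{k\in\KK\}})\,\Xi .
\]
For $k\notin\KK$ we have $\alpha_kv'_k-\nu c_kR_k(v')\ge((1-\gamma)u-s)\Xi\ge a_k(z)$. For $k\in\KK$ and large $N$, using $\Xi\ge\delta^k$,
\[
\alpha_kv_k'-\nu R_k(v')\ge-(N-1)\delta^k\log\big(q+(1-q)e^{-s/N}\big)\ge b\delta^k\ge a_k(z).
\]
Hence $X(z)\le v'$, and so
\begin{equation}\label{twosided}
-C(1+|z|)\Xi\le X_k(z)\le C\Xi .
\end{equation}
A convex function bounded in absolute value by $B$ on $[-1,\Lambda+1]^K$ is $2B$-Lipschitz on $[0,\Lambda]^K$. Thus $|X(z)-X(z')|\le C(1+\Lambda)\Xi|z-z'|$ on the latter cube.

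In a symmetric equilibrium, $z_k=\nu c_k(\EQ[R_k(X)]-\bar x)\le C$ by the upper bound in \eqref{twosided}. So Lemma~\ref{lem:unique} applies and proves assertion 2.

For assertion 1, let $F_k(z)=\nu c_k(\EQ[R_k(X(z))]-\bar x)$. The map $z\mapsto(F_k(z)^+)_k$ is continuous and bounded on $\RR^K_+$, so it has a fixed point $z$. Put $w=x-\EQ[X(z)]$. Taking expectations in \eqref{state} gives $\alpha_kw_k=z_k-F_k(z)=F_k(z)^-$, so $w\ge0$. Also $F_k(z)\ge-\nu c_k\bar w$, because $g_k\ge0$. Hence $0\le w_k\le\hat c_k\bar w$, and averaging yields $w=0$. Then $z=F(z)=\EQ[g(X(z))]$, so \eqref{sym} holds.
\end{proof}

\section{Homophilous interaction and heterogeneous personalized measures}\label{sec:hom}

We now assume that $c_k=-h_k<0$ for all $k$. Condition \eqref{B} is then void, and $\TT_N$ is defined for every $N\ge2$. Note that $\alpha_k\ge1$ and $\alpha_k+\nu h_k=1+h_k$.

By \eqref{R3}, when wealth differences are large a homophilous player acts as if all her peers were of the poorest type, and she insures against their loss. By Lemma~\ref{lem:single}, she pays for this insurance mostly in the states where she is most risk tolerant. If these states differ across types, her payments are losses against which the others insure in turn. We will see that the gain of this feedback loop is $\nu\Gamma$, where $\Gamma$ is the first of the two quantities
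\begin{equation}\label{Gamma}
\Gamma:=\EQ\Big[\max_k\frac{h_k}{1+h_k}\,\frac{\delta^k}{\EQ[\delta^k]}\Big],\qquad\qquad\Sigma:=\sum_k\frac{h_k}{1+h_k}\ \ge\ \Gamma .
\end{equation}
Neither depends on the initial wealths or on the probabilities of the types.

\subsection{Existence, divergence and uniqueness}

The following is our main result.

\begin{prop}\label{prop:hom}
Let Assumption~\ref{ass} hold, with $c_k=-h_k<0$ for all $k$.
\begin{enumerate}
\item Fix $N\ge2$. The game has an equilibrium for every $x\in\RR^K$ if and only if $(1-1/N)\Gamma<1$. If $(1-1/N)\Gamma\ge1$, it has none when $\max_kx_k<-C_*N$, where $C_*$ depends neither on $N$ nor on $x$.
\item Fix $x$ and suppose that $\Gamma>1$. For all large $N$ there is, besides the convergent equilibrium of Proposition~\ref{prop:large}, a symmetric equilibrium $X$ with
\[
\QQ\big(|X|\ge\varepsilon N\big)\ge\varepsilon,\qquad\EQ|X|\le CN,\qquad J^i_k\le-e^{\varepsilon N}\quad\text{for all }i,k .
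\]
\item Fix $x$ and suppose that $\Sigma<1$ or $\Gamma<1-\max_kh_k$. For large $N$ the equilibrium is unique, and $\EQ|X-X^\infty|+|z|\le C/N$.
\end{enumerate}
\end{prop}

The proof requires two lemmas. Given a correspondence $\TT$ from $\RR^K_+$ to itself, we call $s\ge0$ an \emph{eigenvalue at level} $t>0$ if $sz\in\TT(z)$ for some $z\ge0$ with $|z|_1=t$. The first lemma is a finite-dimensional form of the cone theorems of Krasnosel'ski\u\i\ \cite{Kr} (see \cite{FP} for correspondences). We include a direct proof.

\begin{lem}\label{lem:cone}
Let $\TT$ be locally bounded, with nonempty convex values and a closed graph, and let $0<t_1<t_2$.
\begin{enumerate}
\item If all eigenvalues at level $t_2$ are at most $1$, then $\TT$ has a fixed point.
\item If all eigenvalues at level $t_1$ are at most $1$ and all those at level $t_2$ are at least $1$, then $\TT$ has a fixed point with $t_1\le|z|_1\le t_2$.
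\end{enumerate}
\end{lem}

\begin{proof}
Let $\Delta$ be the unit simplex, and let $\mathcal B\subset\RR_+^K$ be a compact convex set containing $\TT(z)$ whenever $|z|_1\le t_2$. For assertion 2, let $\Pi$ be the projection onto $[t_1,t_2]$. Apply Kakutani's theorem on $[t_1,t_2]\times\Delta\times\mathcal B$ to
\[
(t,u,w)\longmapsto\big\{\Pi(2t-|w|_1)\big\}\times\Big\{\frac{u+w}{1+|w|_1}\Big\}\times\TT(tu).
\]
At a fixed point $w=|w|_1u$, so $|w|_1/t$ is an eigenvalue at level $t$. If $|w|_1>t$ then $t=t_1$, and if $|w|_1<t$ then $t=t_2$. Both cases are excluded, so $tu=w\in\TT(tu)$.

For assertion 1, use the interval $[0,t_2]$ and the first component $\min(|w|_1,t_2)$. At a fixed point either $t=|w|_1$ or $t=t_2<|w|_1$, and the latter is excluded.
\end{proof}

The second lemma identifies the eigenvalues of $\TT_N$ at high levels.

\begin{lem}\label{lem:eig}
Let $s_N=1+(\nu\Gamma-1)\big(1+\sum_kp_k|\hat c_k|\big)$, and let $s$ be an eigenvalue of $\TT_N$ at level $\Lambda N$. If $s\ge1$ or $\Gamma>1$, then $|s-s_N|\le C/\Lambda$, with $C$ independent of $\Lambda>0$ and $N\ge2$.
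\end{lem}

\begin{proof}
For $z\ge0$ define
\[
\Phi(z)=\EQ\Big[\max_k\frac{z_kD_k}{1+h_k}\Big],\qquad\tau(z)=\nu\sum_k\frac{p_k}{\alpha_k}\big((1+h_k)\Phi(z)-z_k\big).
\]
Each term in the sum is nonnegative. The function $\tau$ is positively homogeneous, and Lipschitz uniformly in $N$. From $\Phi(h)=\Gamma$ and $(1+h_k)/\alpha_k=1+|\hat c_k|$ we get $\tau(h)=s_N$.

Let $X$ be a selection of $\mathcal S(z,\cdot)$ and $L=-\min_kX_k$. By \eqref{state} and \eqref{R3},
\[
\alpha_k(X_k+L)=(1+h_k)L-z_kD_k+O(N\Xi),\qquad g_k(X)=\nu h_k(\bar X+L)+O(N\Xi),
\]
uniformly in $z$. The left side of the first relation is nonnegative and vanishes for some $k$. Therefore $L=\max_kz_kD_k/(1+h_k)+O(N\Xi)$. Taking expectations in the three relations gives
\begin{equation}\label{trop}
|w-\tau(z)h|_1\le CN\qquad\text{for all }z\ge0,\ w\in\TT_N(z).
\end{equation}

Next, $\tau(z)\ge\frac12\sum_kp_k\big(\Phi(z)-z_k/(1+h_k)\big)$. If the right side vanishes at some $z\ne0$, the variables $z_kD_k/(1+h_k)$ coincide a.s. Then the $D_k$ coincide, having mean one, and $\Gamma<1$. By compactness, $\Gamma>1$ thus implies $\tau\ge\varepsilon$ on the unit simplex, uniformly in $N$.

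Now let $sz\in\TT_N(z)$ with $z=\Lambda Nu$ and $|u|_1=1$. Put $u^*=h/|h|_1$ and $s'=\tau(u)|h|_1$. By \eqref{trop}, $|su-s'u^*|_1\le C/\Lambda$. It follows that $|s-s'|\le C/\Lambda$ and $\max(s,s')\,|u-u^*|_1\le C/\Lambda$. Under either hypothesis $\max(s,s')\ge\varepsilon$, so $|u-u^*|_1\le C/\Lambda$. Hence $|s'-\tau(h)|\le C/\Lambda$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hom}]
\emph{Assertion 1, existence.} If $\nu\Gamma<1$, then $s_N<1$. By Lemma~\ref{lem:eig}, for large $\Lambda$ there is no eigenvalue $s\ge1$ at level $\Lambda N$. Lemmas~\ref{lem:cone} and~\ref{lem:T} give an equilibrium.

\smallskip
\emph{Assertion 1, nonexistence.} Let $\nu\Gamma\ge1$ and $m:=-\max_kx_k>0$, and consider any equilibrium, symmetric or not. Put
\[
L^i=-\min_kX^i_k,\qquad L=\frac1N\sum_iL^i,\qquad t=\EQ[L]\ge m,\qquad\beta_k=\frac1N\sum_iz^i_k-y_k .
\]
Averaging \eqref{eqm} over $i$ and using both sides of \eqref{R3} gives
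\[
-(1+h_k)L\ \le\ G_k-\beta_kD_k\ \le\ \frac{\alpha_k}N\sum_iX^i_k-\nu h_kL+N\ell\delta^k .
\]
The expectation of the right inequality yields $\beta_k\ge\nu h_kt+m-N\ell d_k$. Inserting this in the left one, we find for every $k$ that
\[
L\ge\nu t\,\frac{h_kD_k}{1+h_k}+m\min_l\frac{D_l}{1+h_l}-(N\ell+1)\Xi .
\]
We maximize over $k$ and take expectations. Since $\nu\Gamma t\ge t$, we get
\[
m\le C_*N,\qquad C_*:=\frac{(\ell+1)\,\EQ[\Xi]}{\EQ[\min_lD_l/(1+h_l)]}.
\]

\smallskip
\emph{Assertion 2.} By \eqref{small}, if $N\ge1/\varepsilon_1$ then all eigenvalues of $\TT_N$ at level $\varepsilon_1N$ are at most $C\rho(2\varepsilon_1)$. Fix $\varepsilon_1$ so that this is at most $1$. For large $N$ we have $s_N\ge\nu\Gamma\ge(1+\Gamma)/2$. By Lemma~\ref{lem:eig}, there is $\Lambda>\varepsilon_1$, independent of $N$, such that all eigenvalues at level $\Lambda N$ exceed $1$. Lemmas~\ref{lem:cone} and~\ref{lem:T} give a solution $(X,z)$ of \eqref{sym} with $\varepsilon_1N\le|z|_1\le\Lambda N$. By Lemma~\ref{lem:state}, $|X|\le CN\Xi$.

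Let $U=\max_kX_k-\min_kX_k$. Since $g_k(X)\le h_kU$, we have $\EQ[U]\ge\varepsilon_1N/|h|_1$. As $U\le CN\Xi$, there is a constant $B$, independent of $N$, such that
\begin{equation}\label{osc}
\EQ[U\mathbf 1_{\{\Xi\le B\}}]\ge\varepsilon N .
\end{equation}
On $\{\Xi\le B\}$ we have $U\le2|X|\le CN$. So \eqref{osc} implies $\QQ(|X|\ge\varepsilon N)\ge\varepsilon$ for a smaller $\varepsilon$.

To bound the payoff of type $k$, put $u=c_kX/(N\delta^k)$. By Taylor's formula,
\[
g_k(X)=\nu N\delta^k\int_0^1(1-\theta)\operatorname{Var}_\theta(u)\,d\theta,
\]
where $\operatorname{Var}_\theta$ is the variance under the probabilities proportional to $p_le^{\theta u_l}$. On $\{\Xi\le B\}$, these probabilities are bounded below and $\underline\delta\le\delta^k\le B$. Hence $g_k(X)\ge\varepsilon U^2/N$ there. By \eqref{osc} and the Cauchy--Schwarz inequality, $z_k\ge\varepsilon N$. Therefore $J^i_k=V_k(y_k-z_k)\le-e^{\varepsilon N}$ for large $N$.

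\smallskip
\emph{Assertion 3.} We verify the hypotheses of Lemma~\ref{lem:unique}. Let $(X,z)$ solve \eqref{sym}, and put
\[
L=-\min_kX_k,\qquad t=\bar x+\EQ[L]\ge0,\qquad f_k=z_kD_k+\nu h_k(R_k(X)+L)\ge z_kD_k .
\]
Since $z_k=\nu h_k(\bar x-\EQ[R_k(X)])$, we have $z_k\le\EQ[f_k]=\nu h_kt$. We first show that $t\le C$. At an index $k$ with $X_k=-L$, equation \eqref{state} can be written in either of the forms
\[
(1+h_k)L=f_k-G_k-y_kD_k,\qquad\qquad\alpha_kL=z_kD_k+\nu h_kR_k(X)-G_k-y_kD_k .
\]
The first form gives $L\le\sum_lf_l/(1+h_l)+C\Xi$. So $t\le\Sigma t+C$, which suffices if $\Sigma<1$.

Suppose instead that $\Gamma<1-|h|$. By \eqref{state}, every $X_l$ is at most $|h|L^++C\Xi$, and hence so is $R_k(X)$. The second form then gives
\[
(1-|h|^2)L^+\le t\max_lh_lD_l+C\Xi .
\]
Taking expectations, $(1-|h|^2)t\le(1+|h|)\Gamma t+C$, and again $t\le C$. In both cases $|z|\le C$, so $|a(z)|\le C\Xi$.

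Either hypothesis implies $h_kh_l<1$ for $k\ne l$, this being equivalent to $\frac{h_k}{1+h_k}+\frac{h_l}{1+h_l}<1$. Suppose that $A_Nv=a+g(v)$ and $A_Nv'=a'+g(v')$. Let $u=v-v'$ attain its maximum at $k$ and its minimum at $l\ne k$. By \eqref{R1},
\[
u_k\le|a-a'|-|\hat c_k|u_l,\qquad-u_l\le|a-a'|+|\hat c_l|u_k .
\]
As $|\hat c_k\hat c_l|\le h_kh_l<1$, we obtain $|v-v'|\le C|a-a'|$. The choice $v'=a'=0$ gives $|X|\le C\Xi$. For two equilibria it gives $|X-X'|\le C\Xi|z-z'|$, and Lemma~\ref{lem:unique} concludes the proof.
\end{proof}

\begin{rem}\label{rem:sharp}
The threshold $\Sigma=1$ is sharp. Suppose that $\Sigma>1$, partition $\Omega$ into events $B_1,\dots,B_K$ of positive probability, and let $\delta^k=1+n\mathbf 1_{B_k}$. Then
\[
\Gamma\ge\sum_k\frac{h_k}{1+h_k}\widetilde\QQ^k(B_k)\longrightarrow\Sigma\qquad\text{as }n\to\infty,
\]
so divergent equilibria exist for suitable bounded risk tolerances. If all $h_k$ equal $h_1$, then $\Sigma>1$ means $K>1+1/h_1$. Hence no smallness condition on the weights that is uniform in $K$ can ensure that all equilibria converge.
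\end{rem}

\begin{rem}
For constant risk tolerances $\Gamma=\max_kh_k/(1+h_k)<1$, and equilibria exist for all $N$ and $x$. For two types with $h_1=h_2$, the inequality $\Gamma>1$ reads $h_1\sup_B|\widetilde\QQ^1(B)-\widetilde\QQ^2(B)|>1$.
\end{rem}

\subsection{An explicit example}

Let $\mu\equiv0$, so that the stock has no risk premium and $Z=1$. Take two equally likely types with weight $-3$ and the same initial wealth $x_0$. Let $(\delta^1,\delta^2)=(3,1)$ on $\{W_T>0\}$, and $(\delta^1,\delta^2)=(1,3)$ otherwise. Then $\Gamma=9/8$. By Proposition~\ref{prop:hom}, the game with these preferences is solvable for all initial wealths exactly when $N\le8$.

Consider the symmetric profile in which each type receives $x_0-Ns$ when her risk tolerance is $3$, and $x_0+Ns$ when it is $1$. In these two cases the variable $Y^i_k$ of \eqref{eqm} equals, respectively,
\[
4x_0-(N+3)s-3(N-1)\log\cosh s\qquad\text{and}\qquad4x_0+(N+3)s-(N-1)\log\cosh3s .
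\]
The profile is an equilibrium if and only if $Y^i_k/\delta^k+\log\delta^k$ is constant, that is,
\[
(N-1)\log(2\cosh2s-1)-\tfrac43(N+3)s=\tfrac83x_0-\log3 .
\]
Choose $x_0=\frac38\log3$. The root $s=0$ is the equilibrium in which nobody trades, and it is also the mean-field equilibrium. The left side has negative slope at $0$ and asymptotic slope $\frac23(N-9)$ at $+\infty$. So there is a positive root for every $N\ge10$, and for large $N$ there is one in $(0.4,0.5)$. In the corresponding equilibrium each player stakes more than $0.4N$ on a fair bet.

\section{Conclusions and future research directions}\label{sec:end}

With finitely many private types, the solvability of the finite game depends on the personalized measures in ways that the MFG does not reveal. For types of weight one, their densities must be bounded away from zero. For homophilous types, their disagreement, measured by $\Gamma$, decides whether equilibria exist for all initial wealths, and $\Gamma>1$ produces equilibria that have no mean-field limit.

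Several questions remain. We have not settled uniqueness in large homophilous games when $\Sigma\ge1$ and $1-\max_kh_k\le\Gamma\le1$. For weights of both signs, Proposition~\ref{prop:large} applies, but we have no analogue of $\Gamma$. Infinite type spaces require a substitute for the lower bound in \eqref{R3}. Finally, players who observe noisy reports of their peers' wealth could learn types over time, and it would be interesting to know how much information is needed to remove the divergent equilibrium.

\end{document}
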